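# A conjugate CoMirror method and the oracle complexity of a least-squares constraint in non-Euclidean geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems with one convex quadratic constraint over a known convex subset of the unit ball of an arbitrary norm, and we count first-order calls to the constraint. We give a deterministic method of conjugate-gradient type and a lower bound for randomized methods. On the whole ball, and for every downward closed family of Hessians, the two bounds on the constraint violation match up to absolute constants and the square of one martingale constant of the norm. This constant is dimension-free in UMD spaces, so quadratics admit the rate $1/T^2$ in all of them. In certain other norms no deterministic method beats $1/T$. The general method is efficient in oracle calls only. An explicit version for the simplex returns, given a Slater margin, a feasible ε-optimal solution of total-variation deblurring with $O(\varepsilon^{-1/3}\ln^{2/3}n)$ applications of the blur.

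*Keywords:* Convex optimization; Mirror Descent; Conjugate gradients; Oracle complexity; UMD spaces

## 1. Introduction

We are concerned with the problem

$$(\mathrm P):\quad f_*=\min\{f(x): g(x)\le 0,\ x\in X\},$$

where $f,g$ are convex and $X$ is a compact convex subset of the unit ball $B$ of a norm $\|\cdot\|$ on $\mathbb R^n$. The CoMirror method of Beck, Ben-Tal, Guttmann-Beck and Tetruashvili [1] finds an ε-feasible, ε-optimal point in $O(1/\varepsilon^2)$ steps. It exploits the shape of $X$ through a strongly convex mirror map, whose quality is the ratio $\Theta/\alpha$ of its Bregman diameter to its modulus.

The application in [1] has a least-squares constraint over a simplex. In the larger experiment the entropy version found a good solution, while the Euclidean version found no feasible point. This raises the question of how the geometry of $X$ determines the cost of satisfying a least-squares constraint.

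Let $|\cdot|$ be the Euclidean norm, and let

$$g(x)=\tfrac12|Ax|^2+\langle c,x\rangle+c_0,\qquad L=\max_{x\in B}|Ax|^2 .$$

A *call* at $x$ returns $g(x)$ and $\nabla g(x)$. For the Euclidean ball, Krylov methods are optimal [17]. In other norms one can treat $g$ as a general smooth function and obtain the error $O(L\Theta/(\alpha T^2))$ after $T$ calls [18]; see [6,22] for functional constraints. However, $\Theta/\alpha$ is a power of $n$ for $\ell_p$ balls with $p>2$, where the best dimension-free rate for smooth convex functions is $T^{-1-2/p}$ [10]. Smoothness in a second norm was studied recently in [15,16].

The sharper results for quadratics that we know of concern particular sets. On the box, a rate close to $1/T^2$ can be deduced from diagonally adaptive methods [7]. On the simplex, $\min|Ax|$ can be approximated within ε by $\tilde O(\varepsilon^{-2/3})$ matrix-vector products [12], matching [13]. Independent work on quadratics over the $\ell_1$ ball is reported in [16].

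Our answer for general norms uses two quantities. For a matrix $D$ with $n$ rows let $\ell(D)=(\mathbb E\|D\xi\|^2)^{1/2}$, where $\xi$ always denotes a standard Gaussian vector. Let $s_k$ be the $k$th largest singular value, and put

$$\gamma_k(A)=\max\{s_k(AD):\ell(D)\le1\},$$

$$\beta=\sup\ \mathbb E\,\ell([M_1-M_0,\dots,M_T-M_{T-1}]).$$

The supremum is over all $T$ and all $B$-valued martingales on finite probability spaces with constant $M_0$. We prove the following.

- One deterministic method, which knows nothing about $A$, uses at most $132k+1$ calls to certify that $g>0$ on $X$ or to find $x\in X$ with
$$g(x)\le 4\beta^2\gamma_k(A)^2/k .$$
- With fewer than $k$ calls, every randomized method leaves a violation of at least
$$10^{-8}\gamma_{100k}(A)^2/k ,$$
with probability at least $2/3$, on some least-squares function that vanishes at a point of $B$ and has Hessian $\preceq A^TA$.

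Thus, for $X=B$, the method is optimal up to $\beta^2$ and absolute constants, simultaneously for all families of Hessians that are downward closed in the semidefinite order.

The number $\beta\ge1$ is a Gaussian form of the one-sided UMD (unconditional martingale differences) constant of [9]. It equals 1 for the Euclidean norm. For subspaces of a fixed UMD space it is bounded independently of $n$. Indeed, the UMD property bounds a martingale with randomly signed increments, and finite cotype allows the signs to be replaced by Gaussians [11]. This covers the $\ell_p$ and Schatten-$p$ norms for $1<p<\infty$, with constants polynomial in $p$ and $1/(p-1)$ [11,20]. Consequently $\beta$ is polylogarithmic in $n$ for $p=1,\infty$.

In particular, the error is always $O(\beta^2L/T^2)$, however large $\Theta/\alpha$ may be. We also show that the factor $\beta^2$ cannot be removed for deterministic methods.

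These results concern oracle calls. The data $f$ and $X$ are known, computations with them are not counted, and we do not claim that the general method runs in polynomial time. Section 2 presents the method and its use for exactly feasible solutions. Section 3 contains the lower bounds. Section 4 gives sharp rates on $\ell_p$ balls and an explicit method for the deblurring problem of [1].

## 2. Quadratic constraints

Throughout this section we assume:

- $X\subseteq B$ is nonempty, compact and convex, and $f$ is convex and continuous on $X$.
- $g$ is a convex quadratic that is accessible only through calls.

The quantity $\ell(D)$ depends only on $S=DD^T$, and we also denote it by $\lambda(S)$. On the positive semidefinite cone $\mathbb S_+$, the function $\lambda$ is continuous, monotone and subadditive.

### 2.1. A path-dependent mirror map

As in level methods [14], the iterates will be selected from a decreasing sequence of convex sets. In [3,16] such selections are judged by the sum of the norms of their increments. We instead control $\ell(D)$, where the columns of $D$ are the increments. This requires a mirror map that remembers $S=DD^T$. Its construction follows Burkholder's method [4], which was brought to online learning in [8].

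**Lemma 2.1.** *There is a smooth function $\omega$ on a neighborhood of $B\times\mathbb S_+$ such that, whenever $x,x+h\in B$ and $S\in\mathbb S_+$,*

$$\omega(x,0)\ge-3\beta,\qquad \omega(x,S)\le-\lambda(S),\tag{2.1}$$

$$\omega(x+h,S+hh^T)\ge\omega(x,S)+\langle\nabla_x\omega(x,S),h\rangle .\tag{2.2}$$

**Proof.** For $\|x\|<2$ let

$$V(x,S)=\sup\mathbb E\,\lambda\Big(S+\sum_t d_td_t^T\Big).$$

Here the $d_t$ are the increments of a finite martingale that starts at $x$ and stays in the open ball of radius 2. Then $\lambda(S)\le V(x,S)\le\lambda(S)+2\beta$. Small translates of an admissible martingale are admissible, so $V$ is lower semicontinuous and hence measurable. Concatenating martingales gives

$$\mathbb E\,V(x+d,S+dd^T)\le V(x,S)\tag{2.3}$$

for every finitely valued $d$ with mean zero and $\|x+d\|<2$.

Let $(\zeta,Z)$ have a smooth density with compact support in $\{\|\zeta\|<1/4\}\times\{Z\succ0:\lambda(Z)<\beta\}$. Set $\omega(x,S)=-\mathbb E\,V(x+\zeta,S+Z)$. This convolution is smooth near $B\times\mathbb S_+$ and satisfies (2.1).

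For small $\tau>0$, let $d=h$ with probability $\tau/(1+\tau)$ and $d=-\tau h$ otherwise. Averaging (2.3) over $(\zeta,Z)$ gives

$$\tau\,\omega(x+h,S+hh^T)+\omega(x-\tau h,S+\tau^2hh^T)\ge(1+\tau)\,\omega(x,S).$$

Subtract $\omega(x,S)$, divide by $\tau$ and let $\tau\to0$ to obtain (2.2). □

For the Euclidean ball one can take $\omega(x,S)=|x|^2-\operatorname{tr}S-5/4$.

### 2.2. The Conjugate CoMirror method

Calls at $x_0,\dots,x_{t-1}$ determine $g$ and $\nabla g$ on the affine hull $F_t$ of these points. They therefore determine the convex model

$$g_t(x)=\max_{y\in F_t}\{g(y)+\langle\nabla g(y),x-y\rangle\}=g(x)-\tfrac12\operatorname{dist}(Ax,AF_t)^2 ,\tag{2.4}$$

where the distance is Euclidean. Clearly $g_t\le g_{t+1}\le g$, and $g_t=g$ on $F_t$. The method is stated in Box I.

> **Conjugate CoMirror**
>
> **Initialization:** Set $X_0=X$ and $S_0=0$. Call the oracle at a minimizer $x_0$ of $\omega(\cdot,0)$ over $X$.
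>
> **General step** $(t=1,2,\dots)$:
>
> 1. Let $X_t=\{x\in X:g_t(x)\le0\}$. If $X_t=\emptyset$, stop and report that $g>0$ on $X$.
> 2. Find $x_t\in X_t$ such that, with $d_t=x_t-x_{t-1}$ and $S_t=S_{t-1}+d_td_t^T$,
> $$\langle\nabla_x\omega(x_t,S_t),u-x_t\rangle\ge0\quad\text{for all }u\in X_t.\tag{2.5}$$
> 3. Call the oracle at $x_t$. Let $\bar x_t$ minimize $g$ over $\operatorname{conv}\{x_0,\dots,x_t\}$.
>
> **Box I.**

Condition (2.5) is a variational inequality with a continuous operator on a compact convex set, so it has a solution by Brouwer's theorem. It also holds for $t=0$. Computing $\bar x_t$ needs no further calls.

**Lemma 2.2.** *The matrix $D=[d_1,\dots,d_T]$ satisfies $\ell(D)\le3\beta$.*

**Proof.** Since $x_{t+1}\in X_t$, (2.2) and (2.5) show that $\omega(x_t,S_t)$ is nondecreasing in $t$. By (2.1), $\lambda(S_T)\le-\omega(x_T,S_T)\le-\omega(x_0,0)\le3\beta$. □

The next two lemmas hold for any points $x_0,\dots,x_T$ with $g_t(x_t)\le0$ for $t\ge1$. Write $\bar x_0=x_0$ and

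$$U_t=g(\bar x_t),\qquad \rho_t=\operatorname{dist}(Ax_t,AF_t).$$

**Lemma 2.3.** *If $U_T>0$, then $\rho_t>0$ and $|A(x_t-\bar x_T)|\le\rho_t$ for $1\le t\le T$. Moreover,*

$$\sum_{t=1}^T\rho_t^{-2}\le 2/U_T .\tag{2.6}$$

**Proof.** The optimality of $\bar x_T$ and (2.4) give

$$U_T+\tfrac12|A(x_t-\bar x_T)|^2\le g(x_t)\le\tfrac12\rho_t^2 ,$$

which proves the first two claims.

For $\theta\in[0,1]$ let $z=(1-\theta)\bar x_{t-1}+\theta x_t$. By convexity of $g_t$,

$$U_t\le g(z)=g_t(z)+\tfrac12\theta^2\rho_t^2\le(1-\theta)U_{t-1}+\tfrac12\theta^2\rho_t^2 .$$

Take $\theta=\min\{1,U_{t-1}/\rho_t^2\}$. In both cases we obtain $1/U_t\ge1/U_{t-1}+1/(2\rho_t^2)$. Summation gives (2.6). □

When all $\rho_t$ are positive, Gram–Schmidt applied to the vectors $A(x_t-x_0)$ gives orthonormal vectors $e_1,\dots,e_T$ with

$$\langle e_t,A(x_t-y)\rangle=\rho_t,\qquad\langle e_t,A(y-y')\rangle=0\qquad(y,y'\in F_t).\tag{2.7}$$

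We now bound the error by a single singular value of $AD$. The larger singular values play no role.

**Lemma 2.4.** *Let $T=132k$ and $\sigma=s_k(AD)$. Then $U_T\le512\sigma^2/(9T)$.*

**Proof.** Assume $U_T>0$. There is an orthogonal projection $\Pi$ of rank less than $k$ with $\|(I-\Pi)AD\|_{\rm op}\le\sigma$. Since $\sum_t|\Pi e_t|^2\le k$, at most $64k$ indices have $|\Pi e_t|>1/8$. Let $t_1<\dots<t_m$ be the other indices, so that $m\ge68k$. Put $r_j=\rho_{t_j}$.

For $j\ge2$ let $z_j\in\mathbb R^T$ be the indicator vector of $(t_{j-1},t_j]$, and let

$$v_j=ADz_j=A(x_{t_j}-x_{t_{j-1}}).$$

The $z_j$ are orthogonal and $\sum_j|z_j|^2\le T$. Lemma 2.3 gives $|v_j|\le r_j+r_{j-1}$. By (2.7),

$$r_j=\langle e_{t_j},(I-\Pi)v_j\rangle+\langle\Pi e_{t_j},v_j\rangle\le\sigma|z_j|+\tfrac18(r_j+r_{j-1}).$$

Hence

$$7r_j\le8\sigma|z_j|+r_{j-1}.\tag{2.8}$$

We claim that $r_{j_0}\le8\sigma\sqrt T$ for some $j_0\le2k$. Suppose not. Then (2.8) gives $6r_j\le r_{j-1}$ for $2\le j\le2k$. Define the $k\times k$ matrix

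$$N_{ij}=\langle e_{t_{2i}},v_{2j}\rangle/r_{2i}.$$

By (2.7) it is upper triangular with unit diagonal. For $i<j$,

$$|N_{ij}|\le\tfrac76\,r_{2j-1}/r_{2i}\le7\cdot36^{-(j-i)} .$$

Summing over the superdiagonals gives $\|N-I\|_{\rm op}\le1/5$, so $s_k(N)\ge4/5$. On the other hand, $N$ is obtained from $AD$ by multiplying on the left by a matrix of norm $1/\min_i r_{2i}$ and on the right by one of norm at most $\sqrt T$. Thus $s_k(N)\le\sigma\sqrt T/\min_ir_{2i}<1/8$. This contradiction proves the claim.

Let $R=(\sum_{j>j_0}r_j^2)^{1/2}$. Taking Euclidean norms in (2.8) gives $7R\le8\sigma\sqrt T+R+r_{j_0}$, so $R\le\frac83\sigma\sqrt T$. The sum defining $R$ has at least $T/2$ terms. By Cauchy–Schwarz and (2.6),

$$T^2/4\le R^2\sum_{j>j_0}r_j^{-2}\le\tfrac{64}{9}\sigma^2T\cdot\frac2{U_T}.\qquad\square$$

**Theorem 2.1.** *For every $k\ge1$, within $132k+1$ calls the Conjugate CoMirror method either reports correctly that $g>0$ on $X$, or produces $\bar x\in X$ with*

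$$g(\bar x)\le4\beta^2\gamma_k(A)^2/k .\tag{2.9}$$

**Proof.** A report is correct because $g_t\le g$. Otherwise Lemma 2.2 gives $s_k(AD)\le3\beta\gamma_k(A)$. Apply Lemma 2.4 and note that $512/132<4$. □

Two simple estimates of $\gamma_k$ are always available. The second involves the Gaussian width $w=(\mathbb E\max_{x\in B}\langle\xi,Ax\rangle^2)^{1/2}$ of $AB$.

**Corollary 2.1.** *The right-hand side of (2.9) is at most $4\beta^2\min\{L/k^2,\ w^2/k^3\}$.*

**Proof.** Let $\ell(D)\le1$. Then $k\,s_k(AD)^2\le\mathbb E|AD\xi|^2\le L$. Also, the sum of the singular values of $AD$ equals $\operatorname{tr}(ADO)$ for some contraction $O$. Therefore

$$k\,s_k(AD)\le\mathbb E\langle\xi,ADO\xi\rangle\le w\,\ell(DO)\le w.\qquad\square$$

### 2.3. Exactly feasible solutions

As in [1], exact feasibility is obtained by tightening the constraint. Let $\Delta=\max_Xf-\min_Xf$.

**Theorem 2.2.** *Suppose that $\min_Xg\le-\delta$ for a known $\delta>0$. Suppose also that the right-hand side of (2.9) is at most $\Gamma k^{-a}$ for all $k$, where $\Gamma,a>0$ need not be known. For $0<\varepsilon\le\Delta$, a point $x\in X$ with $g(x)\le0$ and $f(x)\le f_*+\varepsilon$ can be found with*

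$$O_a\Big(\big(\Gamma\Delta/(\delta\varepsilon)\big)^{1/a}+\ln(2\Delta/\varepsilon)\Big)$$

*calls.*

**Proof.** For $\eta>0$, run the method on $g+\eta$, over any nonempty compact convex subset of $X$, until it stops or $g(\bar x_t)\le0$. By Theorem 2.1 this takes $O(1+(\Gamma/\eta)^{1/a})$ calls. A first run on $X$ with $\eta=\delta$ gives a feasible point.

We maintain a number $l\le f_*$ and a feasible point of value at most $l+h$. Initially $l=\min_Xf$ and $h=\Delta$. While $h>\varepsilon$, make a run on $\{x\in X:f(x)\le l+h/2\}$ with $\eta=\delta h/(4\Delta)$. If it returns a feasible point, halve $h$.

Otherwise, move from an optimal solution of (P) a fraction $\eta/\delta$ of the way to a minimizer of $g$ on $X$. The resulting point has $g\le-\eta$ and $f\le f_*+h/4$. Since the run reported infeasibility, $f_*+h/4>l+h/2$. We may thus replace $(l,h)$ by $(l+h/4,\,3h/4)$.

Each round multiplies $h$ by at most $3/4$, and summing the costs gives the bound. □

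**Corollary 2.2.** *For $0<\varepsilon\le L$, a convex quadratic can be minimized over $X$ within ε with $O(\beta\sqrt{L/\varepsilon})$ calls. If $|Ah|^2\ge\mu\|h\|^2$ for all $h$, with $\mu>0$ known, then its minimizer on $X$ can be located within distance $r\le1$ with $O(\beta\sqrt{L/\mu}\,\ln(2/r))$ calls.*

**Proof.** Minimize one tangent plane of $g$ over $X$ and evaluate $g$ at the minimizer. This brackets $\min_Xg$ in an interval of length $h\le2L$. Run the method on $g-\tau$, where $\tau$ is the midpoint, to tolerance $h/4$. Either outcome shortens the interval by at least a quarter. By Corollary 2.1 the run costs $O(\beta\sqrt{L/h})$ calls, and summation proves the first claim.

For the second, suppose that $y\in X$ is within distance $R$ of the minimizer. Minimize over $X\cap(y+RB)$ within $\mu R^2/8$. After rescaling, this costs $O(\beta\sqrt{L/\mu})$ calls. By strong convexity the result is within $R/2$ of the minimizer. □

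## 3. Lower bounds

In this section $X=B$, and calls may be made anywhere in $\mathbb R^n$.

### 3.1. Optimality in every geometry, up to β

The following proof uses the behavior of Wishart matrices under adaptive queries, a tool introduced into this subject in [2].

**Theorem 3.1.** *Fix a norm, a matrix $A$ and $k\ge1$. For every randomized method making fewer than $k$ calls, there are $u\in B$ and $\tilde A$ with $\tilde A^T\tilde A\preceq A^TA$ such that, on $g(x)=\frac12|\tilde A(x-u)|^2$, the output $\hat x$ satisfies*

$$g(\hat x)\ge10^{-8}\gamma_{100k}(A)^2/k$$

*with probability at least $2/3$.*

**Proof.** Let $m=100k$ and $\gamma=\gamma_m(A)$. We may assume $\gamma>0$. Take $D'$ attaining $\gamma_m(A)$, and let $U\Sigma V^T$ be the part of the singular value decomposition of $AD'$ belonging to its $m$ largest singular values. Put $D=D'V$ and $A_0=\gamma\Sigma^{-1}U^TA$. Then

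$$\ell(D)\le1,\qquad A_0^TA_0\preceq A^TA,\qquad A_0D=\gamma I_m .$$

Let $W=[G,-b]$ be an $m\times(m+1)$ matrix of independent standard Gaussians. With $z(x)=(50A_0x/\gamma,\,1)$, define

$$g(x)=\frac{\gamma^2}{45000\,m}|Wz(x)|^2 .$$

This equals $\frac12|\tilde A(x-u)|^2$ for $\tilde A=GA_0/(3\sqrt m)$ and $u=DG^{-1}b/50$.

We first check that the instance is usually admissible. We have $\|G\|_{\rm op}\le3\sqrt m$ except with probability $e^{-m/2}$ [21]. The kernel of $W$ is a uniformly random line, so $G^{-1}b$ has the law of $\xi/\xi_0$, where $\xi_0$ is an independent standard Gaussian. Moreover, $\Pr(\|D\xi\|>4)\le1/16$ and $\Pr(|\xi_0|<0.08)\le0.064$. Hence $u\in B$ and $\tilde A^T\tilde A\preceq A^TA$ with probability at least $0.87$.

A call at $x$ can be simulated from the product $Mz(x)$, where $M=W^TW$. Add one product at $z(\hat x)$. The event

$$\mathcal E=\{|Wz(\hat x)|^2\le1/10\}$$

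is then determined by the transcript of a procedure that makes $k$ adaptive products with $M$. We may assume that its query vectors are orthonormal.

Run this same procedure when $W$ has $\nu\in\{m,m+2\}$ rows. After $t$ products, $M$ is the sum of a known matrix and a remainder $R_t$. Given the transcript, $R_t$ is a Wishart matrix with $\nu-t$ degrees of freedom on the orthogonal complement of the queries.

To verify this by induction, write $R_t=Y^TY$ with $Y$ Gaussian, and let $z$ be the next query. Split the action of $Y$ on the new complement into its components along and orthogonal to $Yz$. This gives

$$R_tz=\chi_tz+\sqrt{\chi_t}\,\xi_t,\qquad R_{t+1}=R_t-R_tzz^TR_t/\chi_t .$$

Here $\chi_t\sim\chi^2_{\nu-t}$, the vector $\xi_t$ is standard Gaussian on the new complement, $R_{t+1}$ is Wishart there with $\nu-t-1$ degrees of freedom, and the three are independent.

Thus the law of the transcript depends on $\nu$ only through the laws of $\chi_0,\dots,\chi_{k-1}$. The density of $\chi^2_{j+2}$ relative to $\chi_j^2$ is $s\mapsto s/j$, which has second moment $1+2/j$. The two transcripts are therefore within total variation distance

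$$\tfrac12\Big(\prod_{t=0}^{k-1}\Big(1+\frac2{m-t}\Big)-1\Big)^{1/2}\le\tfrac12\big(e^{2/99}-1\big)^{1/2}<0.08 .$$

For $\nu=m+2$, the number $\min_y|Gy-b|^2$ has law $\chi_2^2$, so $\Pr(\mathcal E)\le0.05$. For $\nu=m$ it follows that $\Pr(\mathcal E)\le0.13$.

With probability at least $0.74$, the instance is therefore admissible and $g(\hat x)>\gamma^2/(450000\,m)$. Averaging over $W$ yields a fixed instance with the required property. □

### 3.2. A norm without acceleration

The factor $\beta^2$ in the bound $O(\beta^2L/T^2)$ cannot be replaced by a smaller power of $\beta$ for deterministic methods.

**Theorem 3.2.** *For every $N\ge2$ there is a finite-dimensional norm with $\beta^2\le5N$ and the following property. Every deterministic method making fewer than $N$ calls has $g(\hat x)\ge1/(34N)$ for some $g(x)=\frac12|A(x-x^*)|^2$ with $x^*\in B$ and $L\le1$.*

**Proof.** Work in the orthogonal sum $\bigoplus_{t=1}^N(\mathbb R^{N+2})^{\otimes(t-1)}\otimes\mathbb R^{N+1}$. For a sequence $u=(u_1,\dots,u_N)$ of unit vectors in $\mathbb R^{N+1}$, put $\hat u_t=(1,u_t)/\sqrt2$ and

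$$a_t(u)=\hat u_1\otimes\dots\otimes\hat u_{t-1}\otimes u_t,\qquad a_0(u)=0 .$$

The vectors $a_1(u),\dots,a_N(u)$ are orthonormal. Define

$$\|x\|^2=\frac{|x|^2}N+\max_u\sum_{t=1}^N\langle a_t(u)-a_{t-1}(u),x\rangle^2 .$$

Then $|x|^2/N\le\|x\|^2\le5|x|^2$. Since martingale increments are orthogonal, $\beta^2\le5N$.

For two sequences $u,u'$, the numbers $\pi_t=\prod_{s\le t}(1+\langle u_s,u'_s\rangle)/2$ are nonnegative and nonincreasing, with $\pi_0=1$. For $t\ge1$,

$$\Big\langle a_t(u'),\sum_sa_s(u)\Big\rangle=2\pi_t-\pi_{t-1}.$$

This sequence, preceded by 0, has total variation at most 4. Hence $x^*=\sum_sa_s(u)/\sqrt{17}$ lies in $B$. Let

$$g(x)=\tfrac12\sum_{t=1}^N\langle a_t(u)-a_{t-1}(u),\,x-x^*\rangle^2 ,$$

for which $L\le1$.

We may assume that the method makes $N-1$ calls, at $y_1,\dots,y_{N-1}$, and outputs $y_N$. On seeing $y_t$, choose $u_t$ so that $\langle a_t(u),y_s\rangle=0$ for all $s\le t$. These are at most $N$ homogeneous linear equations in $\mathbb R^{N+1}$. At $y_s$, the terms of $g$ with $t>s$ then vanish together with their gradients. The answer at $y_s$ thus depends only on $u_1,\dots,u_s$, and the construction is consistent.

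At $y_N$, the $N$ inner products in $g$ add up to $-1/\sqrt{17}$. Cauchy–Schwarz gives $g(y_N)\ge1/(34N)$. □

## 4. Application to ℓp balls and to deblurring

### 4.1. Example I

Let $X=B$ be the unit $\ell_p$ ball, and let $g$ be 1-smooth in $\ell_q$, that is, $|Ax|\le\|x\|_q$. Primes denote conjugate exponents. Constants in this subsection depend on $p$ and $q$.

**Corollary 4.1.** *Let $1<p<\infty$ and $p\le q\le\infty$. For feasible quadratic constraints in this class, the optimal violation after $T$ calls, in the worst dimension, is of exact order*

$$T^{-2-\max\{2,q'\}(1/p-1/q)} .$$

*This holds for deterministic methods and for randomized methods that succeed with probability at least $1/2$.*

**Proof.** Since $\beta$ is bounded, by Theorems 2.1 and 3.1 it suffices to find the order of $\sup_A\gamma_k(A)$. Let $\ell(D)\le1$, and let $D_i$ be the rows of $D$. Jensen's inequality gives $\|(|D_i|)_i\|_p\le\sqrt{\pi/2}$.

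Suppose first that $q\ge2$, and put $1/s=1/2+1/p-1/q$. By Nesterov's $\pi/2$ theorem [19], $A^TA\preceq\operatorname{diag}(v)^2$ for some $v$ with $\|v\|_r\le\sqrt{\pi/2}$, where $1/r=1/2-1/q$. By Hölder's inequality, the vector of row norms of $\operatorname{diag}(v)D$ is bounded in $\ell_s$, and $s\le2$. Deleting the $\lfloor k/2\rfloor$ largest rows leaves Frobenius norm $O(k^{1/2-1/s})$. Hence $s_k(AD)=O(k^{-1/s})$. This order is attained by $A=k^{1/q-1/2}I_k$, with $D$ a constant multiple of $k^{-1/p}I_k$.

Now let $q\le2$. After projecting onto $k$ leading left singular vectors of $AD$, we may assume that $A$ has $k$ rows. Its columns satisfy $|A_i|\le1$. Since $\|A^T\xi\|_{q'}\le|\xi|$, Jensen's inequality gives

$$\sum_i|A_i|^{p'}\le\sum_i|A_i|^{q'}\le(\pi k/2)^{q'/2}.$$

Therefore $k\,s_k(AD)\le\sum_i|A_i||D_i|=O(k^{q'/(2p')})$.

For the reverse inequality let $G$ be a $k\times n$ Gaussian matrix with $n=\lceil4k^{q'/2}\rceil$. The inequalities of Chevet and Gordon [21] show that, with positive probability,

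$$\|G\|_{\ell_q\to\ell_2}=O(\sqrt k),\qquad s_k(G)=\Omega(\sqrt n),\qquad\|G\|_F=O(\sqrt{kn}).$$

Then $\ell(G^T)\le n^{1/p-1/2}\|G\|_F=O(\sqrt k\,n^{1/p})$. Taking $A$ and $D$ to be the normalized versions of $G$ and $G^T$ gives $s_k(AD)=\Omega(n^{1/p'}/k)=\Omega(k^{q'/(2p')-1})$. □

For general smooth convex functions the exponent is $1+2/p-2(1/q-1/2)_+$, up to logarithms [10,16]. Quadratics are thus polynomially easier exactly when $q>2$ or $p<q<2$.

### 4.2. Example II

The deblurring model of [1] minimizes $\mathrm{TV}(x)$ subject to $|\mathcal Ax-b|^2\le\rho$, over nonnegative images of bounded total mass. After scaling and adding a slack coordinate, its domain is the unit simplex. A call costs one application of the blur and one of its adjoint.

Let $X$ be any nonempty compact convex subset of the simplex, and let $L\ge\max_i|A_i|^2$ be known. Here (2.5) can be replaced by an entropy projection, as in Box II. The multiplicative update is the Prod rule of [5]. We write

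$$\mathrm{KL}(x,y)=\sum_i\big(x_i\ln(x_i/y_i)-x_i+y_i\big).$$

> **Conjugate CoMirror on the simplex**
>
> **Initialization:** Set $\eta=1/(2\sqrt L)$ and call the oracle at any $x_0\in X$.
>
> **General step** $(t=1,2,\dots)$:
>
> 1. Form $X_t$ as in Box I, and stop if it is empty.
> 2. If $t-1$ is zero or a power of two, reset $y_t=(1/n,\dots,1/n)$.
> 3. Call the oracle at $x_t=\arg\min_{x\in X_t}\mathrm{KL}(x,y_t)$. Form $\bar x_t$, and stop if $g(\bar x_t)\le0$.
> 4. With $a_t=A^Te_t$, set $y_{t+1,i}=x_{t,i}(1-\eta a_{t,i})$.
>
> **Box II.**

The vector $a_t$ equals $(\nabla g(x_t)-\nabla g(y))/\rho_t$, where $y$ attains the maximum in (2.4) at $x_t$. It therefore costs no extra call.

**Theorem 4.1.** *Let $T$ be a power of two. Within $2T+1$ calls, the method of Box II either certifies that $g>0$ on $X$, or produces $\bar x\in X$ with*

$$g(\bar x)\le2L(2\ln n+5)^2/T^3 .$$

**Proof.** Assume $X_{2T+1}\ne\emptyset$ and $U_{2T}>0$. Since $\rho_t\le2\sqrt L$, (2.6) gives $U_T\le8L/T$.

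We first choose a comparison point. The model $\hat g=g_{2T+1}$ has Hessian $A^TPA$, where $P$ projects onto the span of $e_1,\dots,e_{2T}$. Let $v$ minimize $\hat g$ on $X$. Then $\hat g(v)\le0$ and $\frac12|PA(\bar x_T-v)|^2\le U_T-\hat g(v)$. Put $\theta=U_T/(U_T-\hat g(v))$ and $u=\bar x_T+\theta(v-\bar x_T)$. Then

$$u\in X_{2T+1},\qquad|PA(u-\bar x_T)|^2\le2U_T\le16L/T .$$

The Pythagorean inequality for entropy projections gives $\mathrm{KL}(u,x_t)\le\mathrm{KL}(u,y_t)$. Since $|\eta a_{t,i}|\le1/2$, and $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$,

$$\mathrm{KL}(u,y_{t+1})\le\mathrm{KL}(u,y_t)-\eta\langle a_t,x_t-u\rangle+\eta^2\sum_iu_ia_{t,i}^2 ,$$

where $y_{t+1}$ is taken before any reset. By Bessel's inequality, $\sum_ta_{t,i}^2\le|A_i|^2\le L$. Summing over $T<t\le2T$ therefore yields

$$\sum_{t=T+1}^{2T}\langle a_t,x_t-u\rangle\le\frac{\ln n}\eta+\eta L=\sqrt L\,\big(2\ln n+\tfrac12\big).$$

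For these $t$, (2.7) gives $\rho_t=\langle a_t,x_t-\bar x_T\rangle$. Hence

$$\sum_{t=T+1}^{2T}\rho_t\le\sqrt L\,\big(2\ln n+\tfrac12\big)+\sqrt T\,|PA(u-\bar x_T)|\le\sqrt L\,(2\ln n+5).$$

Over the same range, $\sum\rho_t^{-2}\ge T^3/(\sum\rho_t)^2$ by convexity. The result follows from (2.6). □

The proof of Theorem 2.2 applies unchanged with Box II as the inner method. Given a Slater margin $\delta$, it returns an exactly feasible, ε-optimal image after

$$O\Big(\big(L\Delta\ln^2n/(\delta\varepsilon)\big)^{1/3}+\ln(2\Delta/\varepsilon)\Big)$$

applications of the blur and its adjoint. Between calls it solves explicit convex programs that do not involve the blur.

The exponent 3 in Theorem 4.1 is optimal when $n$ exceeds a constant multiple of $T$. Indeed, $\gamma_k(I)\ge1/k$ for the $\ell_1$ ball in $\mathbb R^k$, this ball is a linear image of a simplex with $2k$ vertices, and Theorem 3.1 applies. The same exponent appears in [12] for $\min|Ax|$ over the whole simplex. Theorem 4.1 allows any convex quadratic and any known convex side constraints, as the deblurring problem requires.
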